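# THE COMPLEXITY OF BAND TRUNCATION IN ENSEMBLE DENSITY FUNCTIONAL THEORY: THE HARTREE MODEL ON A CUBIC GRID

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble density functional calculations on $n$ grid points keep only $p$ bands for $p_e$ electron pairs. The proximal gradient method of Ulbrich, Wen, Yang, Klöckner and Lu finds stationary points of this model. We study how far that guarantee can be improved toward global optimality when there is no exchange-correlation term, so that the free energy is strictly convex in the density matrix. The temperature is positive and fixed, the grid is periodic and cubic with even side and unit spacing, the Laplacian is the seven-point stencil, and the external potential is local. For $p\in\{1,n-1,n\}$, the optimal value can be computed to any accuracy in polynomial time. For $2\le p\le n-2$, it can be computed in polynomial time with error $(p_e/p)^2$. Reaching error $(p_e/p)^2n^{-\varepsilon}$ is NP-hard, for every fixed $\varepsilon>0$ and every efficiently computable choice of $p_e$ and $p$ in this range. In the same range, on all sufficiently large grids, there is an open set of potentials for which the self-consistent field iteration with $p$ bands has no fixed point.

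**Key words.** Ensemble density functional theory, rank constraint, NP-hardness, self-consistent field iteration, duality gap

**AMS subject classifications.** 15A18, 65K10, 68Q17, 90C26, 90C60

## 1. Introduction.

Ensemble density functional theory (EDFT) treats metallic systems by distributing $p_e$ electron pairs over $p\ge p_e$ orbitals, or bands, and adding an entropy term to the energy. Ulbrich, Wen, Yang, Klöckner and Lu [17] write the density matrix as $ZZ^*$ with $Z\in\mathbb C^{n\times p}$ and apply a nonmonotone proximal gradient (NPG) method. They prove that every accumulation point is stationary [17, Theorem 3.8]. Their experiments typically use $p=3p_e$ and compare NPG with a self-consistent field (SCF) iteration that computes the $p$ lowest eigenpairs.

It is natural to ask whether stationarity can be improved to global optimality. The most favorable case covered by [17] is the Hartree model, which has no exchange-correlation term. Its free energy is strictly convex in the density matrix, and without a limit on the number of bands it can be minimized efficiently; see Cai and Lindsey [3]. The only remaining source of nonconvexity is the constraint $\operatorname{rank}(ZZ^*)\le p$. In semidefinite programming, such a constraint does not change the optimal value once $p$ is of the order of the square root of the number of constraints [2, 14]. One might therefore expect enough extra bands to make EDFT tractable.

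Several hardness results for mean-field models are known. Schuch and Verstraete [15] prove that Hartree–Fock minimization is NP-complete, and Whitfield, Schuch and Verstraete [18] extend the argument to a Kohn–Sham formulation. Both encode the instance in the two-body coefficients. O'Gorman, Irani, Whitfield and Fefferman [13] keep the Coulomb interaction and encode the instance in the basis set. Navarro and Emmerich [11] treat classical charges on a prescribed set of sites. These reductions do not apply to a fixed convex functional on a fixed grid. At zero temperature it is also known that degeneracy can produce densities that no pure ground state represents [10] and can leave the Kohn–Sham iteration without a fixed point; see [12] for a recent study. The usual remedy is to allow fractional occupations.

In this paper, we show that fractional occupations with a limited number of bands move this difficulty from the Fermi level to the last retained band. We work with the Hartree model on a periodic cubic grid of even side and unit spacing, at a fixed positive temperature, with the local potential as input. The results are as follows.

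| Number of bands | Error in the optimal value reachable in polynomial time | NP-hard error | SCF fixed point |
|---|---|---|---|
| $p\in\{1,n-1,n\}$ | arbitrarily small | – | always exists |
| $2\le p\le n-2$ | $(p_e/p)^2$ | $(p_e/p)^2n^{-\varepsilon}$ | can fail to exist on all large grids |

The main contribution is the pair of negative results in the second row, Theorems 4.4 and 4.6. The positive results, Theorem 3.1, show that the range of $p$ is exact and that the accuracy threshold is sharp up to the factor $n^{\varepsilon}$. In particular, discarding one band is harmless, while discarding two makes the problem NP-hard. At zero temperature the same model is tractable whenever $p\ge p_e+\sqrt n$, so in that range the hardness is caused by the entropy term.

The reduction uses two classical ideas. One is the realization of a graph Laplacian by tunneling between wells, as in Helffer and Sjöstrand [8] and Colin de Verdière [4]. The other is the encoding of three colors by cube roots of unity [5]. A related real problem, the existence of a $\pm1$ eigenvector of a graph, is shown to be NP-complete in [16]. We place a cluster of eigenvalues across the index $p$. The Hartree term fixes the charge in each well, and the entropy forces the retained states in the cluster to have nearly equal occupations. The choice of these states then encodes an edge coloring.

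Section 2 describes the model and its dual. Section 3 contains the positive results, and Section 4 contains the construction and the lower bounds.

### 1.1. Notation and Preliminaries.

The eigenvalues of a Hermitian matrix are ordered as $\lambda_1\le\lambda_2\le\cdots$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\circ$ the entrywise product. For a vector $v$, we set $|v|^2=v\circ\bar v$. The vector of ones is $\mathbf 1$, and $\mathbf 1_T$ is the indicator of a set $T$. Projectors are orthogonal and may be complex.

For a Hermitian $H$ and a projector $P$ of rank $k$, define
$$\mathcal E_H(P)=\operatorname{tr}(HP)-\sum_{i\le k}\lambda_i(H).$$
In an eigenbasis of $H$,
$$\mathcal E_H(P)=\sum_{i\le k}(\lambda_k-\lambda_i)(1-P_{ii})+\sum_{i>k}(\lambda_i-\lambda_k)P_{ii}\ge0. \tag{1.1}$$
Weyl's inequality gives
$$|\mathcal E_{H+E}(P)-\mathcal E_H(P)|\le2k\|E\|. \tag{1.2}$$

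## 2. Preliminaries.

### 2.1. The EDFT Model on a Grid.

Let $m\ge4$ be even, $n=m^3$ and $\Omega=(\mathbb Z/m\mathbb Z)^3$. The Laplacian is $(Lv)(x)=\sum_{y\sim x}(v(x)-v(y))$, and $0\preceq L\preceq12I$. The Coulomb matrix is the pseudo-inverse $K=L^\dagger$. We write $\|\rho\|_K^2=\rho^*K\rho$.

The Fourier mode $\xi\in(-m/2,m/2]^3$ has eigenvalue at least $16|\xi|^2/m^2$, and at most $26j^2$ modes satisfy $\|\xi\|_\infty=j$. Hence $K_{xx}\le13/16$. Since $K\succeq0$, we obtain
$$|K_{xy}|\le1,\qquad \|\rho\|_K\le\|\rho\|_1,\qquad \|\rho\|^2\le12\|\rho\|_K^2\ \text{ if }\mathbf 1^\top\rho=0. \tag{2.1}$$
The grid is bipartite. The diagonal matrix $\Xi$ with entries $+1$ and $-1$ on its two classes satisfies
$$\Xi L\Xi=12I-L. \tag{2.2}$$

Fix a rational temperature parameter $\alpha>0$. Let $1\le p_e\le p\le n$ be integers, and put
$$\theta=p_e/p .$$
Let $s(f)=f\ln f+(1-f)\ln(1-f)$, with $s(0)=s(1)=0$. For a Hermitian $H$, define
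$$F_H(D)=\operatorname{tr}(HD)+\alpha\operatorname{tr}s(D),\qquad F_H^*=\min_{D\in\mathcal D}F_H(D),$$
where
$$\mathcal D=\{D\in\mathbb C^{n\times n}:\ 0\preceq D\preceq I,\ \operatorname{tr}D=p_e,\ \operatorname{rank}D\le p\}.$$
Given a potential $V\in\mathbb R^n$, let $A=\frac12L+\operatorname{Diag}(V)$ and $\rho_D=\operatorname{diag}(D)$. The problem is
$$M^*=\min_{D\in\mathcal D}M(D),\qquad M(D)=F_A(D)+\tfrac12\|\rho_D\|_K^2. \tag{2.3}$$
This is model (2.16) of [17] with $\epsilon_{xc}=0$. The substitution $D=ZZ^*$ turns it into model (2.27) of [17], to which NPG is applied.

### 2.2. The Linearized Problem.

Let $H$ be Hermitian. If $p_e<p$, its occupation function is $\varphi(\lambda)=(1+e^{(\lambda-\mu)/\alpha})^{-1}$, where $\mu$ is determined by $\sum_{i\le p}\varphi(\lambda_i)=p_e$. If $p_e=p$, we set $\varphi\equiv1$. In both cases,
$$\varphi(\lambda_p)\le\theta\le\varphi(\lambda_1),\qquad|\varphi'|\le\varphi/\alpha. \tag{2.4}$$
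The next lemma is a quantitative form of the rule that the $p$ lowest levels are the ones occupied.

**LEMMA 2.1.** *Let $D\in\mathcal D$, and let $P$ be a projector of rank $p$ with $PD=D$. Then*
$$F_H(D)-F_H^*\ge\varphi(\lambda_n)\,\mathcal E_H(P)+2\alpha\|D-\varphi(H)P\|_F^2. \tag{2.5}$$
*The minimizers of $F_H$ on $\mathcal D$ are the matrices $\varphi(H)P$, where $P$ is a projector of rank $p$ with $\mathcal E_H(P)=0$.*

*Proof.* If $p_e=p$, then $D=P$ and the claims are immediate. Otherwise, let $\omega(\lambda)=-\alpha\ln(1+e^{(\mu-\lambda)/\alpha})$, so that $\omega'=\varphi$. Since $s''\ge4$,
$$(\lambda-\mu)f+\alpha s(f)\ge\omega(\lambda)+2\alpha(f-\varphi(\lambda))^2,\qquad0\le f\le1,$$
with equality at $f=\varphi(\lambda)$.

Write $D=\sum_{i\le p}f_iv_iv_i^*$, where the $v_i$ form an orthonormal basis of the range of $P$. Integrate the inequality with $f=f_i$ against the spectral measure of $H$ in $v_i$, and sum over $i$. This gives
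$$F_H(D)-\mu p_e\ge\operatorname{tr}(\omega(H)P)+2\alpha\|D-\varphi(H)P\|_F^2 .$$
The function $\omega(\lambda)-\varphi(\lambda_n)\lambda$ is nondecreasing for $\lambda\le\lambda_n$. Applying (1.1) to this function of $H$ yields
$$\operatorname{tr}(\omega(H)P)\ge\sum_{i\le p}\omega(\lambda_i)+\varphi(\lambda_n)\mathcal E_H(P).$$
If $\mathcal E_H(P)=0$, then $P$ projects onto eigenvectors for $\lambda_1,\dots,\lambda_p$ by (1.1). In that case $D=\varphi(H)P$ is feasible and gives equality throughout. Hence
$$F_H^*=\mu p_e+\sum_{i\le p}\omega(\lambda_i), \tag{2.6}$$
and both claims follow. □

### 2.3. The Dual Problem and Self-Consistency.

For an input density $b\in\mathbb R^n$, let
$$H_b=A+\operatorname{Diag}(Kb),\qquad g(b)=F^*_{H_b}-\tfrac12\|b\|_K^2 .$$
This is the Harris functional [7] of (2.3). It is concave, depends only on $Kb$, and tends to $-\infty$ as $\|b\|_K\to\infty$. It therefore attains its maximum $g^*$. Expanding the square gives
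$$M(D)-g(b)=\big(F_{H_b}(D)-F^*_{H_b}\big)+\tfrac12\|\rho_D-b\|_K^2. \tag{2.7}$$
In particular, $g^*\le M^*$.

We call $D\in\mathcal D$ *self-consistent* if it minimizes $F_{H_b}$ for $b=\rho_D$. By Lemma 2.1, these matrices are the fixed points of the SCF iteration [17, Algorithm 1], with any choice of eigenvectors allowed in a degenerate level. Identity (2.7) shows that
$$\text{a self-consistent matrix exists}\iff M^*=g^*. \tag{2.8}$$

## 3. What Can Be Computed in Polynomial Time.

The following theorem provides the benchmark for the lower bounds. The cases $p=1$ and $p=n$ are classical. The second-variation argument is in the spirit of [1].

**THEOREM 3.1.** *For model (2.3), the following statements hold.*

1. *For every $V$, we have $0\le M^*-g^*\le\theta^2/2$.*
2. *If $p\in\{1,n-1,n\}$, then $M^*=g^*$ and a self-consistent matrix exists.*
3. *For rational $V$, the number $g^*$ can be computed with error $\tau$ in time polynomial in $n$, the bit size of $V$, and $\log(1/\tau)$.*

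*Proof.* Let $b$ maximize $g$, and put $H=H_b$ and $\mathcal S=\ker(H-\lambda_pI)$. Let $\Pi_-$ be the spectral projector of $H$ for the eigenvalues below $\lambda_p$, and let $k=p-\operatorname{rank}\Pi_-$. The minimizers of $F_H$ are
$$D_Q=\varphi(H)\Pi_-+\varphi(\lambda_p)Q,$$
where $Q$ is a projector of rank $k$ with range in $\mathcal S$.

By Danskin's theorem, the derivative of $g$ at $b$ in a direction $h$ is $\min_Qh^\top K(\rho_{D_Q}-b)$. It is nonpositive for every $h$. By separation, some convex combination $\bar Q$ of these projectors satisfies $K\rho_{D_{\bar Q}}=Kb$, where $D_{\bar Q}$ is given by the same formula. Thus (2.7) gives
$$M(D_Q)-g^*=\tfrac12\varphi(\lambda_p)^2J(Q),\qquad J(Q)=\|\operatorname{diag}(Q-\bar Q)\|_K^2. \tag{3.1}$$

1) Let $Q$ minimize $J$, and put $q=K\operatorname{diag}(Q-\bar Q)$. Take unit vectors $v\in\operatorname{ran}Q$ and $w\in\mathcal S\cap\ker Q$. Replacing $v$ by $v\cos t+e^{\mathrm i\beta}w\sin t$ changes $\operatorname{diag}(Q)$ by
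$$2t\operatorname{Re}(e^{\mathrm i\beta}w\circ\bar v)+t^2(|w|^2-|v|^2)+O(t^3).$$
The first-order condition, and the second-order condition averaged over $\beta\in\{0,\pi/2\}$, give
$$v^*\operatorname{Diag}(q)w=0,\qquad q^\top(|v|^2-|w|^2)\le\|w\circ\bar v\|_K^2. \tag{3.2}$$

Let $X_1=Q(I-\bar Q)Q$ and $X_2=(I-Q)\bar Q(I-Q)$. Both lie between $0$ and $I$, and they have the same trace $\kappa$. The first relation in (3.2) gives $J(Q)=q^\top\operatorname{diag}(X_1-X_2)$. If $\kappa=0$, then $J(Q)=0$. Otherwise, take spectral decompositions $X_1=\sum a_iv_iv_i^*$ and $X_2=\sum c_jw_jw_j^*$ with positive coefficients. By (3.2) and (2.1),
$$\kappa J(Q)=\sum_{i,j}a_ic_j\,q^\top(|v_i|^2-|w_j|^2)\le\sum_{x,y}K_{xy}(X_1)_{xy}\overline{(X_2)_{xy}}\le\|X_1\|_F\|X_2\|_F\le\kappa .$$
Hence $J(Q)\le1$, and statement 1 follows from (3.1) and (2.4).

2) The matrix $H$ is irreducible with nonpositive off-diagonal entries. By the Perron–Frobenius theorem, $\lambda_1$ is simple. By (2.2), the same argument applies to $-\Xi H\Xi$, so $\lambda_n$ is simple. Therefore $k=\dim\mathcal S$ whenever $p\in\{1,n-1,n\}$. Then $Q=\bar Q$, and (3.1) and (2.8) give statement 2.

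3) The vector $\rho_{D_{\bar Q}}\in[0,1]^n$ also maximizes $g$. A concave function on $\mathbb R^n$ can be maximized over a cube with error $\tau$ by the ellipsoid method, using polynomially many evaluations to polynomially many digits [6, Theorem 4.3.13].

Each evaluation of $g$ takes polynomial time. One first approximates the eigenvalues of $H_b$, which suffices if $p_e=p$. If $p_e<p$, the right side of (2.6) is a $p$-Lipschitz function of $\mu$. It is concave and is maximized at the correct $\mu$, which lies in $[\lambda_1-\alpha\ln p,\lambda_p+\alpha\ln p]$. A one-dimensional search completes the evaluation. □

## 4. Lower Bounds for $2\le p\le n-2$.

### 4.1. Edge Colorings and Projectors of Rank Two.

Holyer [9] proved that it is NP-complete to decide whether the edges of a cubic graph can be properly colored with three colors. We call such a graph *colorable*. It suffices to consider connected simple cubic graphs $\mathcal G$ with $N\ge9$ edges.

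Let $B$ be the unsigned vertex-edge incidence matrix of $\mathcal G$, and define
$$\Lambda=(N-6)I-\mathbf 1\mathbf 1^\top+B^\top B\in\mathbb R^{N\times N}.$$
For $i\ne j$, the entry $\Lambda_{ij}$ is $0$ if edges $i$ and $j$ meet and $-1$ otherwise. Let $o=\mathbf 1/\sqrt N$. Since $B^\top Bo=6o$ and $\|B^\top B\|=6$,
$$\Lambda=(N-6)(I-oo^\top)+C,\qquad C=B^\top B-6oo^\top\succeq0 .$$
Thus $\Lambda\mathbf 1=0$ and $0\preceq\Lambda\preceq NI$. The matrix $B$ has $2N/3$ rows, so its kernel is a nonzero subspace of $o^\perp$. The two smallest eigenvalues of $\Lambda$ are therefore $0$ and $N-6$. Every projector $Q$ of rank two satisfies
$$\mathcal E_\Lambda(Q)=(N-6)(1-\|Qo\|^2)+\operatorname{tr}(CQ). \tag{4.1}$$

**LEMMA 4.1.** *Let $(\sigma,k)$ be $(1,2)$ or $(-1,N-2)$, and let $\eta=10^{-4}N^{-4}$. All projectors below act on $\mathbb C^N$ and have rank $k$.*

1. *If $\mathcal G$ is colorable, some projector $Q$ satisfies $\mathcal E_{\sigma\Lambda}(Q)=0$ and $Q_{ii}=k/N$ for all $i$.*
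2. *If some projector $Q$ satisfies $\mathcal E_{\sigma\Lambda}(Q)\le\eta$ and $|Q_{ii}-k/N|\le\eta$ for all $i$, then $\mathcal G$ is colorable.*
3. *If $\mathcal G$ is edge-transitive, there are finitely many projectors $Q_a$ with $\mathcal E_{\sigma\Lambda}(Q_a)=0$ whose mean has all diagonal entries equal to $k/N$.*

*Proof.* Since $\mathcal E_{-\Lambda}(Q)=\mathcal E_\Lambda(I-Q)$, it suffices to treat $(\sigma,k)=(1,2)$.

1) Represent the colors by the cube roots of unity. A proper coloring is then a vector $z$ with $Bz=0$. Take $Q=(\mathbf 1\mathbf 1^\top+zz^*)/N$.

2) By (4.1), $1-\|Qo\|^2\le\eta$. Write $Q=ww^*+vv^*$ with $w=Qo/\|Qo\|$. Then
$$v\perp o,\qquad\|ww^*-oo^\top\|\le\sqrt\eta,\qquad\|Bv\|^2=v^*Cv\le\eta .$$
The vector $z=\sqrt Nv$ therefore satisfies
$$\big||z_i|^2-1\big|\le N(\eta+\sqrt\eta)\le\frac1{50N},\qquad\|Bz\|\le\frac1{100N}.$$
Put $\zeta_i=z_i/|z_i|$. If edges $i,j,l$ meet at a vertex, then $|\zeta_i+\zeta_j+\zeta_l|\le7/(100N)$. For $\xi=\zeta_i/\zeta_j$ it follows that
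$$|\xi^2+\xi+1|=\big||\zeta_i+\zeta_j|^2-1\big|\le\frac{21}{100N}.$$
One of the two linear factors of $\xi^2+\xi+1$ has modulus at least $\sqrt3/2$. Hence $\xi$ lies within $1/(4N)$ of a primitive cube root of unity.

Multiplying these ratios along a chain of adjacent edges shows that every $\zeta_i/\zeta_1$ lies within $1/4$ of a cube root of unity. Use this root as the color of edge $i$. Adjacent edges satisfy $|\zeta_i-\zeta_j|\ge\sqrt3-1/4>1/2$, so their colors differ.

3) Let $Q_a=oo^\top+v_av_a^\top$, where the $v_a$ form a real orthonormal basis of $\ker B$. Their mean is invariant under the automorphisms of $\mathcal G$ and has trace two. □

### 4.2. Placing the Graph at the Last Band.

In this subsection and the next, $\ell$ is an integer and we assume
$$2\le p\le n-2,\qquad\ell\ge\max\{\ell_0,N^{10}\},\qquad m\ge10\ell^2,\qquad\theta\ge2^{-\ell/4}. \tag{4.2}$$
The constant $\ell_0$ is sufficiently large. It depends only on $\alpha$, as do all constants implied by $O(\cdot)$. We set
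$$\gamma=\ell^{-7},\qquad(\sigma,k)=\begin{cases}(1,2),&p\le n/2,\\(-1,N-2),&p>n/2.\end{cases}$$

The next lemma realizes $\sigma\Lambda$ with a bounded local potential. Its error bounds do not depend on $n$, which is what leads to the sharp accuracy threshold.

**LEMMA 4.2.** *Assume (4.2). In time polynomial in $n$, one can compute a rational $W\in[-9,3]^n$ such that $H=\frac12L+\operatorname{Diag}(W)$ has exactly $p-k$ eigenvalues in $(-\infty,-\gamma]$ and exactly $N$ in $(-\gamma,\gamma)$. The spectral subspace of the latter has a real orthonormal basis $Y=[y_1,\dots,y_N]$ with*
$$Y^\top HY=\delta(\sigma\Lambda+E),\qquad\|E\|=O(N^2/\ell),\qquad\tfrac1{13}\theta\ell^{-22}\le\delta\le9\theta\ell^{-22}. \tag{4.3}$$
*Moreover, there are sites $x_1,\dots,x_N$ such that, for $i\ne j$,*
$$\|y_i\circ y_j\|_1=O(\ell^{-13}),\qquad|y_j(x_i)|=O(\ell^{-13}),\qquad|y_i(x_i)|^{-1}=O(\ell). \tag{4.4}$$

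*Proof.* 1) *The tunneling amplitude.* Let $\mathcal P=I-L/6$ be the transition matrix of the simple random walk, and let
$$G=(\tfrac12L+3I)^{-1}=\tfrac16\sum_{a\ge0}2^{-a}\mathcal P^a .$$
The entries of $G$ are positive, its row sums are $1/3$, and $G_{xx}\ge1/6$. The series and the equation $(\frac12L+3I)G=I$ give, respectively,
$$\sum_{y:\ \operatorname{dist}(x,y)\ge r}G_{xy}\le\tfrac13\,2^{-r},\qquad G_{xy}\ge\tfrac1{12}G_{x'y}\quad\text{for }x'\sim x. \tag{4.5}$$
Define
$$t(r)=2\sum_{c=r}^{\ell-1}\ \sum_{|a|\le\ell}G_{(0,0,0),(0,a,c)} .$$
By (4.5), we have $t(1)\ge1/36$, $t(r)\le2^{-r}$, and $t(r)\le13\,t(r+1)$ for $r\le\ell-2$. Let $r$ be the smallest positive integer with $t(r)\le\theta\ell^{-20}$, and put $t=t(r)$. Then (4.2) gives
$$2\le r\le\ell/2,\qquad\tfrac1{13}\theta\ell^{-20}\le t\le\theta\ell^{-20},\qquad2^{-\ell}\le t^3. \tag{4.6}$$

2) *The wells.* For $i=1,\dots,N$, let $T_i\subset\Omega$ be the union of

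- the row $\{(a,\ell i,0):|a|\le\ell^2\}$,
- the column $\{(\ell i,a,\ell):|a|\le\ell^2\}$,
- the posts $\{(\ell j,\ell i,c):1\le c\le h_{ij}\}$, $j=1,\dots,N$.

Here $h_{ii}=\ell-1$. For $j\ne i$, we set $h_{ij}=\ell-r$ if $\Lambda_{ij}=-1$ and $h_{ij}=0$ otherwise. The post with $j=i$ joins the row to the column, so $T_i$ is connected. The sets $T_i$ are disjoint, and their union $T$ has at most $\ell^3$ sites. Choose any $x_i\in T_i$.

For $i\ne j$, sites of $T_i$ and $T_j$ are at distance less than $\ell$ only where a post of one set lies under the column of the other. There are two such junctions if $\Lambda_{ij}=-1$ and none otherwise. The sum defining $t$ accounts for both junctions, and every pair of sites that it omits is at distance at least $\ell$. By (4.5) and (4.6),
$$t_{ij}:=\mathbf 1_{T_i}^\top G\mathbf 1_{T_j}=-t\Lambda_{ij}+O(t^2),\qquad i\ne j. \tag{4.7}$$

Let $u_i=G\mathbf 1_{T_i}$. The matrix $G^2=\frac1{36}\sum_a(a+1)2^{-a}\mathcal P^a$ has row sums $1/9$. The part of this series with $a<\ell$ is bounded entrywise by $\ell G$, and the remainder has row sums $O(\ell2^{-\ell})$. Consequently,
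$$u_i^\top u_j=O(\ell t)\quad(i\ne j),\qquad\|u_i\|^2=\nu+O(N\ell), \tag{4.8}$$
where $\nu=2\|G\mathbf 1_R\|^2\in[\ell^2/9,\ell^2]$ and $R$ is any of the rows. For the second estimate, expand $\mathbf 1_{T_i}^\top G^2\mathbf 1_{T_i}$. The row and the column each contribute $\nu/2$ by the symmetries of the grid. Their cross term is $O(\ell^32^{-\ell})$, and the posts contain at most $N\ell$ sites.

3) *The Hamiltonian.* Let $\psi=\sum_iu_i$. Then $0<\psi\le1/3$ on $\Omega$, and $\psi\ge1/6$ on $T$. Define
$$H_0=\tfrac12L+3I-\operatorname{Diag}(\mathbf 1_T/\psi),$$
so that $H_0\psi=0$. The vector $H_0u_i$ equals $\sum_{j\ne i}u_j/\psi$ on $T_i$, equals $-u_i/\psi$ on $T\setminus T_i$, and vanishes elsewhere. Hence $\|H_0u_i\|_1=O(Nt)$.

For $i\ne j$,
$$u_j^\top H_0u_i=t_{ij}-\sum_{x\in T}\frac{u_i(x)u_j(x)}{\psi(x)} .$$
On $T_i$ we have $u_i/\psi=1-O(Nt)$. Thus $T_i$ contributes $t_{ij}+O(Nt^2)$ to the sum, and so does $T_j$. Any other set $T_l$ contributes at most $6t_{il}t_{jl}$. It follows that $u_j^\top H_0u_i=t\Lambda_{ij}+O(Nt^2)$. With $U=[u_1,\dots,u_N]$, both $U^\top H_0U$ and $\Lambda$ have zero row sums. Therefore $\|U^\top H_0U-t\Lambda\|=O(N^2t^2)$.

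Let $\tilde p=\min\{p,n-p\}$. Fewer than $3\ell m^2\le n/2$ sites have third coordinate in $(-\ell,2\ell)$. Choose a set $S$ of $\tilde p-2$ sites outside this slab, and put
$$H_1=H_0-10\operatorname{Diag}(\mathbf 1_S).$$
By (4.5), $\sum_{x\in S}u_i(x)=O(t^2)$. Hence
$$\|H_1u_i\|=O(Nt),\qquad\|U^\top H_1U-t\Lambda\|=O(N^2t^2). \tag{4.9}$$

4) *Counting eigenvalues.* On vectors supported in $S$, the Rayleigh quotient of $H_1$ is at most $6+3-10=-1$. So at least $\tilde p-2$ eigenvalues are at most $-1$.

Now let $v$ vanish on $S\cup\{x_1,\dots,x_N\}$, and write $v=\psi\circ h$. Since $H_0\psi=0$,
$$\mathfrak q:=v^*H_1v=v^*H_0v=\tfrac12\sum_{\{x,y\}:\,x\sim y}\psi(x)\psi(y)|h(x)-h(y)|^2 .$$
Join $x\in T_i$ to $x_i$ by a path in $T_i$. The Cauchy–Schwarz inequality gives $|h(x)|^2\le72|T|\mathfrak q$. Therefore
$$3\|v\|^2\le\mathfrak q+\sum_{x\in T}\psi(x)|h(x)|^2\le25\ell^6\mathfrak q .$$
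By the min-max principle, at most $\tilde p-2+N$ eigenvalues of $H_1$ are smaller than $\gamma$. In particular, the spectral projector $\Pi$ of $H_1$ for $(-\gamma,\gamma)$ has rank at most $N$.

5) *The cluster.* Let $\hat U$ have columns $u_i/\|u_i\|$, and set $\delta=t/\nu$. The bounds on $\delta$ in (4.3) follow from (4.6). By (4.8) and (4.9),
$$\|\hat U^\top\hat U-I\|_F=O(t),\qquad\|H_1\hat U\|_F=O(t),\qquad\|\hat U^\top H_1\hat U-\delta\Lambda\|=O(\delta N^2/\ell).$$
Thus $\|(I-\Pi)\hat U\|_F\le\gamma^{-1}\|H_1\hat U\|_F=O(\ell^7t)$, and $\|\hat U^\top\Pi\hat U-I\|_F=O(t)$. Hence $\Pi$ has rank exactly $N$, and exactly $\tilde p-2$ eigenvalues are at most $-\gamma$.

The matrix $Y=\Pi\hat U(\hat U^\top\Pi\hat U)^{-1/2}$ has orthonormal columns and satisfies
$$\|Y-\hat U\|_F=O(\ell^7t)=O(\ell^{-13}),\qquad\|Y^\top H_1Y-\hat U^\top H_1\hat U\|=O(\ell^7t^2)=O(\delta\ell^{-11}).$$
This proves (4.3) for $H_1$ with $\sigma=1$. The estimates (4.4) follow from the bound on $Y-\hat U$, together with $u_i\ge0$, (4.8), $u_j(x_i)\le t_{ij}$ and $u_i(x_i)\ge1/6$.

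Finally, $H_1=\frac12L+\operatorname{Diag}(W_1)$ with $W_1\in[-7,3]^n$. If $p\le n/2$, take $H=H_1$. Otherwise, take $H=-\Xi H_1\Xi$ and replace $Y$ by $\Xi Y$. By (2.2), the potential is then $W=-6\cdot\mathbf 1-W_1\in[-9,1]^n$. The number of eigenvalues at most $-\gamma$ is $n-(\tilde p-2)-N=p-k$. The construction of $W$ uses only one rational matrix inversion and polynomially many operations on numbers of polynomial bit size. □

### 4.3. The Energy Gap.

Let $H$ and $Y$ be given by Lemma 4.2, and let $\varphi$ be the occupation function of $H$. Let $\Pi_-$ and $\Pi_+$ be the spectral projectors of $H$ for $(-\infty,-\gamma]$ and $[\gamma,\infty)$. Define
$$\bar f=\frac1k\sum_{i=p-k+1}^p\varphi(\lambda_i),\qquad b=\operatorname{diag}\Big(\varphi(H)\Pi_-+\frac kN\bar f\,YY^\top\Big),\qquad V=W-Kb. \tag{4.10}$$
Then $b\in[0,1]^n$, $\mathbf 1^\top b=p_e$ and $H_b=H$. Thus $V$ is a bounded potential plus the Coulomb potential of a neutralizing background charge.

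**PROPOSITION 4.3.** *Assume (4.2), and let $\Delta=\theta^2\ell^{-45/2}$. For the potential (4.10), the following statements hold.*

1. *If $\mathcal G$ is colorable, then $M^*\le g(b)+\Delta$.*
2. *If $\mathcal G$ is not colorable, then $M^*>g(b)+10\Delta$.*
3. *If $\mathcal G$ is edge-transitive, then $g^*\le g(b)+\Delta$.*

*Proof.* Put $\hat H=Y^\top HY$, so that $\|\hat H\|\le2N\delta$. Since $\|H\|\le9$, (2.4) gives
$$e^{-18/\alpha}\theta\le\varphi(\lambda_i)\le e^{18/\alpha}\theta\quad(1\le i\le n),\qquad\|\varphi(\hat H)-\bar fI\|=O(\theta N\delta). \tag{4.11}$$
For a projector $Q$ of rank $k$ on $\mathbb C^N$, let $D_Q=\varphi(H)\Pi_-+\bar fYQY^\top$. Then $D_Q\in\mathcal D$ and
$$\rho_{D_Q}-b=\bar f\sum_{i,j}\Big(Q-\frac kNI\Big)_{ij}\,y_i\circ y_j. \tag{4.12}$$

*Statements 1 and 3.* Lemma 4.1 provides projectors $Q_a$ with $\mathcal E_{\sigma\Lambda}(Q_a)=0$ whose mean has diagonal entries $k/N$. In the colorable case there is just one. By the convexity of $s$, (1.2), (4.3) and (4.11),
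$$F_H(D_{Q_a})-F_H^*\le\bar f\,\mathcal E_{\hat H}(Q_a)+\sum_{i=p-k+1}^p\lambda_i\big(\bar f-\varphi(\lambda_i)\big)=O(\theta\delta N^3/\ell)+O(\theta N^3\delta^2).$$
Since $N^3\le\ell^{3/10}$, this is at most $\Delta/2$.

Let $\bar\rho$ be the mean of the densities $\rho_{D_{Q_a}}$. The terms with $i=j$ in (4.12) have mean zero. Hence (2.1) and (4.4) give
$$\|\bar\rho-b\|_K^2=O(\theta^2N^4\ell^{-26})\le\Delta .$$
Statement 1 now follows from (2.7). For statement 3, every $b'\in\mathbb R^n$ satisfies
$$\begin{aligned}g(b')&\le\operatorname{mean}_aF_A(D_{Q_a})+b'^\top K\bar\rho-\tfrac12\|b'\|_K^2\\&\le\operatorname{mean}_aF_A(D_{Q_a})+\tfrac12\|\bar\rho\|_K^2\\&=g(b)+\operatorname{mean}_a\big(F_H(D_{Q_a})-F_H^*\big)+\tfrac12\|\bar\rho-b\|_K^2\le g(b)+\Delta .\end{aligned}$$

*Statement 2.* Suppose that $M(D)\le g(b)+10\Delta$ for some $D\in\mathcal D$. Choose a projector $P$ of rank $p$ with $PD=D$. From (2.7), (2.5), (2.1) and (4.11), we obtain
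$$\mathcal E_H(P)=O(\delta\ell^{-1/2}),\qquad\|D-\varphi(H)P\|_F+\|\rho_D-b\|=O(\theta\ell^{-11}). \tag{4.13}$$

We first reduce $P$ to the cluster. Let $Q_0=Y^\top PY$, so that $0\preceq Q_0\preceq I$, and let
$$\beta=\|(I-P)\Pi_-\|_F^2+\|P\Pi_+\|_F^2 .$$
Splitting $\operatorname{tr}(HP)$ over the three spectral subspaces gives
$$\mathcal E_H(P)\ge\gamma\beta+\Big[\operatorname{tr}(\hat HQ_0)-\sum_{i\le k}\lambda_i(\hat H)\Big]. \tag{4.14}$$
The bracket is at least $-2N\|\hat H\|$. Therefore $\beta=O(\ell^7N^2\delta)=O(\ell^{-14})$.

The matrix $(P-\Pi_-)(I-YY^\top)=P\Pi_+-(I-P)\Pi_-$ has Frobenius norm $\sqrt\beta$. Since $P-\Pi_-$ is Hermitian, it follows that
$$\|P-\Pi_--YQ_0Y^\top\|_F\le2\sqrt\beta .$$
In decreasing order, the eigenvalues of $\Pi_-+YQ_0Y^\top$ are $p-k$ ones, then the eigenvalues of $Q_0$, then zeros. Let $Q$ project onto eigenvectors of $Q_0$ for its $k$ largest eigenvalues. Comparison with the eigenvalues of $P$ by the Hoffman–Wielandt inequality gives
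$$\|Q-Q_0\|_F\le2\sqrt\beta=O(\ell^{-7}),\qquad\|P-\Pi_--YQY^\top\|_F=O(\ell^{-7}). \tag{4.15}$$

We now check the two hypotheses of Lemma 4.1(2). By (4.13)–(4.15),
$$\mathcal E_{\hat H}(Q)\le\mathcal E_H(P)+\|\hat H\|_F\|Q-Q_0\|_F=O(\delta\ell^{-1/2}).$$
Thus (1.2) and (4.3) give $\mathcal E_{\sigma\Lambda}(Q)=O(\ell^{-1/2})$.

By (4.11), (4.13) and (4.15), we also have $\|D-D_Q\|=O(\theta\ell^{-7})$. Hence $\|\rho_{D_Q}-b\|_\infty=O(\theta\ell^{-7})$. Evaluating (4.12) at $x_i$ and using (4.4) yields
$$|Q_{ii}-k/N|\,y_i(x_i)^2=O(\ell^{-7})+O(N^2\ell^{-13}).$$
Therefore $|Q_{ii}-k/N|=O(\ell^{-5})$.

Since $\eta\ge10^{-4}\ell^{-2/5}$, both hypotheses hold when $\ell_0$ is large. So $\mathcal G$ is colorable, which proves statement 2. □

### 4.4. Hardness and Nonexistence of SCF Fixed Points.

We can now prove the main result.

**THEOREM 4.4.** *Fix a rational $\alpha>0$ and any $\varepsilon>0$. Let $p_e(n)$ and $p(n)$ be integer functions, computable in time polynomial in $n$, such that*
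$$1\le p_e\le p,\qquad2\le p\le n-2$$
*for all sufficiently large $n=m^3$ with $m$ even. Given a rational potential $V$, it is NP-hard to approximate the optimal value of (2.3) with absolute error $(p_e/p)^2n^{-\varepsilon}$. This remains true for potentials $V=W-L^\dagger b$ with $W\in[-9,3]^n$, $b\in[0,1]^n$ and $\mathbf 1^\top b=p_e$.*

*Proof.* Given $\mathcal G$, set
$$\ell=\max\{\ell_1,N^{10}\},\qquad a=\max\{2,\lceil8/\varepsilon\rceil\},\qquad m=10\ell^a,$$
where $\ell_1$ is a sufficiently large constant. Since $\theta\ge1/n$, condition (4.2) holds. Moreover, $\theta^2n^{-\varepsilon}\le\Delta$, and both $n$ and $1/\Delta$ are bounded by polynomials in $N$.

Construct $W$ by Lemma 4.2. The matrix $H$ has norm at most $9$, and the eigenvalues belonging to $\Pi_-$ are separated from the others by at least $\gamma/2$. Hence $b$ in (4.10) and $g(b)=F_H^*-\frac12\|b\|_K^2$ can be computed to any inverse polynomial accuracy in polynomial time.

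Choose a rational $b'\in[0,1]^n$ with $\mathbf 1^\top b'=p_e$ and $\|b'-b\|_1\le\Delta/n$, and let $V'=W-Kb'$. By (2.1), $\|V'-V\|_\infty\le\Delta/n$. The optimal values for $V$ and $V'$ therefore differ by at most $\Delta$.

Take an approximation of the optimal value for $V'$ with error $\Delta$, and subtract an approximation of $g(b)$ with error $\Delta$. By Proposition 4.3, the difference is at most $4\Delta$ if $\mathcal G$ is colorable and at least $7\Delta$ otherwise. This decides colorability. □

The objective can be evaluated efficiently. Unless P = NP, therefore, neither NPG nor any other deterministic polynomial-time method always returns a feasible $Z$ whose free energy is within $(p_e/p)^2n^{-\varepsilon}$ of the minimum.

**REMARK 4.5.** *If $\alpha=0$ and $p\ge p_e+\sqrt n$, the rank constraint does not change the optimal value.* This is the argument of Pataki [14]. Let $\rho$ be an optimal density for the convex problem without the rank constraint. The linear function $\operatorname{tr}(AD)$ attains its minimum over $\{0\preceq D\preceq I:\rho_D=\rho\}$ at an extreme point $D$. Suppose that $D$ has $d$ eigenvalues in $(0,1)$. If $d^2>n$, their spectral subspace supports a nonzero Hermitian matrix with zero diagonal, which contradicts extremality. Hence $\operatorname{rank}D\le p_e+\sqrt n$.

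For example, take $p=3p_e$ with $p_e=\lfloor n/10\rfloor$. For large $n$, the optimal value at zero temperature is that of a convex program. At every fixed positive temperature, Theorem 4.4 applies.

The same construction gives an obstruction that needs no complexity assumption.

**THEOREM 4.6.** *There are constants $c>0$ and $m_0$, depending only on $\alpha$, with the following property. Let $m\ge m_0$ be even, $1\le p_e\le p$ and $2\le p\le n-2$. Then, for all $V$ in a nonempty open subset of $\mathbb R^n$,*
$$M^*-g^*\ge\frac{c\,\theta^2}{\ln^{23}(2/\theta)},$$
*and (2.3) has no self-consistent matrix.*

*Proof.* The Petersen graph has $N=15$ edges, is edge-transitive, and is not colorable. Take
$$\ell=\max\{\ell_0,\,15^{10},\,\lceil4\log_2(1/\theta)\rceil\}.$$
Then $\ell=O(\ln(2/\theta))=O(\ln n)$, so (4.2) holds for all large $m$. Statements 2 and 3 of Proposition 4.3 give $M^*-g^*>9\Delta$. Both $M^*$ and $g^*$ are $p_e$-Lipschitz functions of $V$ in the maximum norm, so this inequality holds on an open set. The last claim follows from (2.8). □

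For these potentials, damping or density mixing cannot make SCF converge to a self-consistent solution, because none exists. When $p_e<p$, NPG still has stationary accumulation points. Their orbitals are eigenvectors of the Hamiltonian with Fermi–Dirac occupations, so the residual used as a stopping test in [17] vanishes there. However, each such point leaves empty a level strictly below one that it occupies. This is true even of the global minimizers.

## 5. Concluding remarks.

For the Hartree model (2.3), and assuming P ≠ NP, global optimization to arbitrary accuracy is tractable for $p\in\{1,n-1,n\}$ and intractable for every efficiently computable choice of $p$ in between. In that range, the best polynomial-time accuracy for the optimal value is $(p_e/p)^2$, up to a factor $n^{\varepsilon}$. On large grids, the same three values of $p$ are the only ones for which SCF has a fixed point for every potential. The first-order guarantee of [17] therefore cannot be strengthened to efficient global minimization or to self-consistency, even for this convex energy.

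These are worst-case statements at fixed mesh size. The constants are very large and deteriorate as the temperature decreases, so the results do not predict how often the obstruction occurs for real materials. We have not treated planewave discretizations or specific exchange-correlation functionals. It also remains open whether error $c\,(p_e/p)^2$ can be reached in polynomial time for every fixed $c>0$.
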